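\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title[Delay and Complexity of the Regularized Newton Method]{Bounded Delay and Exact Complexity of the Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The regularized Newton's method (RNM) adds $\sigma\|\nabla f(x)\|I$ to the Hessian. We ask how much this slows Newton's method down.

For every convex $C^2$ function with a minimizer at distance $R$, the regularized Newton's flow lags behind the Newton rate $e^{-\tau}$ by at most $\sigma R+\sigma^2R^2/2$ units of time. Both coefficients are sharp. A damped RNM also has bounded delay. The flow and the damped method converge in norm, even in Hilbert space.

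For quasi-self-concordant functions with constant at most $\sigma$, the undamped RNM has a global superlinear rate that depends only on $\sigma R$. Its worst-case complexity has exact order $1+\ell/\ln(1+\sqrt{\ell}/(\sigma R))$, where $\ell=\ln\eps^{-1}$. The previous bound was $O(\sigma D\ell)$, where $D$ is the diameter of the initial sublevel set.
\end{abstract}

\maketitle

\section{Introduction}

Along the continuous Newton's trajectory the gradient decreases exactly as $e^{-\tau}$, whatever the function. However, the trajectory is not defined where the Hessian is singular, and it can fail to converge for a smooth convex function of two variables (see \cite{BP}).

R. Polyak \cite{P09} obtained a globally convergent method by adding $\|\nabla f(x)\|I$ to the Hessian and damping the step. The same shift was used in \cite{LFQY} for problems with singular solutions. In \cite{P17} Polyak bounded the number of damped steps needed to reach the area of quadratic convergence. His bound involves the smallest eigenvalue of the Hessian at the minimizer, two Lipschitz constants and the size of the initial sublevel set.

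Later, Mishchenko \cite{M} and Doikov and Nesterov \cite{DN} showed that the square root of the gradient norm gives the rate $O(k^{-2})$ when the Hessian is Lipschitz continuous. Doikov \cite{D} found that Polyak's first power suits quasi-self-concordant (QSC) functions, which include the objectives of logistic regression, soft maximum and matrix scaling. With shift $M\|\nabla f(x)\|I$, where $M$ is the QSC constant, he proved the complexity bound
\begin{equation}\label{old}
O(MD\ln\eps^{-1}),
\end{equation}
where $D$ is the diameter of the initial sublevel set (see also \cite{SJD}). As far as we know, this is the best available global bound for the method.

These bounds leave open the possibility that the regularization costs a fixed fraction of the speed throughout the run. We ask \emph{how far the regularized method can fall behind Newton's rate in total}. The answer is a finite amount, which depends only on the coefficient $\sigma$ of the regularization and on the distance $R$ from the starting point to the optimal set.

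First, we show that the delay of the regularized Newton's flow is $\sigma$ times the length of an explicit curve, and that it never exceeds $\sigma R+\sigma^2R^2/2$ (Theorem \ref{Tflow}). No convexity or smoothness constant enters. As a consequence the flow converges in norm in Hilbert space. This is false for the gradient flow \cite{Bai} and for the proximal point method \cite{G}.

Second, we give a step length rule for which the damped regularized Newton's method (DRNM) keeps both properties (Theorem \ref{Tdamp}).

Third, we determine the worst-case complexity of the undamped RNM on QSC functions (Theorems \ref{Trate} and \ref{Texact}). For $\sigma=M$ and $MR\ge1$ it has order
$$MR\sqrt{\ln\eps^{-1}}\qquad\text{as long as }\ln\eps^{-1}\le M^2R^2,$$
and it is asymptotic to $2\ln\eps^{-1}/\ln\ln\eps^{-1}$ as $\eps\to0$. This improves \eqref{old} in the dependence on $\eps$. It also replaces $D$ by $R$, and the ratio $D/R$ is unbounded already for quadratic functions.

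The first two results rest on the motion of the point $x+\nabla f(x)/(\sigma\|\nabla f(x)\|)$. The third rests on the fact that, for QSC functions, one RNM step satisfies almost the same inequality as an exact proximal step.

\section{Regularized Newton's Direction}

Let $\EE$ be a real Hilbert space, for example $\RR^n$. Let $f:\EE\to\RR$ be convex and twice continuously differentiable, with a nonempty set of minimizers $X^*$ and optimal value $f^*$. The set $X^*$ may be unbounded. We fix $x_0\notin X^*$, denote its projection on $X^*$ by $x^*$, and put $R=\|x_0-x^*\|$. We write $\|v\|_x^2=\ip{\nabla^2f(x)v}{v}$.

Fix $\sigma>0$. For $x\notin X^*$ put
$$G=\|\nabla f(x)\|,\qquad \nu=\nabla f(x)/G.$$
The regularized Newton's direction $r=r(x)$ solves the system
\begin{equation}\label{dir}
\nabla f(x)+\nabla^2f(x)r=-\sigma G\,r .
\end{equation}
In \cite{P09,P17} $\sigma=1$. The general case reduces to this one by the change of variable $\tilde x=\sigma x$, so $1/\sigma$ is only the unit of length.

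We use the regularized Newton's decrement $\lambda_r$ of \cite{P17} and its normalized square $\theta$:
$$\lambda_r^2=-\ip{\nabla f(x)}{r},\qquad \theta=\sigma\lambda_r^2/G=-\sigma\ip{\nu}{r}.$$
By \eqref{dir} we have $\lambda_r^2=\|r\|_x^2+\sigma G\|r\|^2\le G\|r\|$. Hence
\begin{equation}\label{basic}
0<\sigma^2\|r\|^2\le\theta\le\sigma\|r\|\le1,\qquad
\|r\|_x^2\le G\|r\|(1-\sigma\|r\|).
\end{equation}
Convexity gives
\begin{equation}\label{mono}
\ip{\nabla f(x)}{x-y}\ge0\qquad\text{for all }y\in X^*.
\end{equation}
A subscript $k$ on $G$, $\nu$, $r$ or $\theta$ means the value at $x_k$.

Convergence in norm will come from the following lemma. Its proof is the standard argument for Tikhonov regularization.

\begin{lemma}\label{Lstrong}
Let $z_k=x_k+c_k\nabla f(x_k)$ with $c_k\ge0$. If $z_k\to\bar z$ and $\nabla f(x_k)\to0$ in norm, then $x_k$ converges in norm to the projection $\bar x$ of $\bar z$ on $X^*$.
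\end{lemma}

\begin{proof}
By \eqref{mono} we have $\ip{z_k-x_k}{x_k-\bar x}\ge0$, that is
\begin{equation}\label{tikh}
\|x_k-\bar x\|^2\le\ip{z_k-\bar x}{x_k-\bar x}.
\end{equation}
So $\{x_k\}$ is bounded, and $f(x_k)-f^*\le\|\nabla f(x_k)\|\,\|x_k-\bar x\|\to0$. Every weak cluster point $y$ therefore lies in $X^*$ and satisfies $\ip{\bar z-\bar x}{y-\bar x}\le0$. Hence the upper limit of the right side of \eqref{tikh} is not positive.
\end{proof}

\section{Delay of the Regularized Newton's Flow}

We begin with infinitely small steps:
\begin{equation}\label{flow}
\dot x(\tau)=r(x(\tau)),\qquad x(0)=x_0 .
\end{equation}
Newton's flow needs time $\ln(G_0/G)$ to reduce the gradient norm from $G_0$ to $G$. We therefore call
$$d(\tau)=\tau-\ln\frac{G_0}{G(\tau)}$$
the \emph{delay} of \eqref{flow}.

Equation \eqref{flow} is an instance of the system $\mu\dot x+\dot v+v=0$, $v=\nabla f(x)$, of Attouch and Svaiter \cite{AS}. Feedback laws for $\mu$ were studied in \cite{ARS}. The auxiliary point $x+v/\mu$ comes from that line of work, where the general convergence theorems give weak convergence. For the time schedule $\mu=\mu_0e^{-\tau}$ this point is constant, and the trajectory is a Tikhonov path, which converges in norm. For Polyak's feedback $\mu=\sigma\|v\|$ the point moves, but its distance from $x$ is constant. The next theorem exploits this.

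\begin{theorem}\label{Tflow}
Let $x(\tau)$, $\tau\ge0$, solve \eqref{flow}, and let $w=x+\nu/\sigma$. Then:
\begin{enumerate}
\item[1.] $d(\tau)$ equals $\sigma$ times the length of the curve $w$ on $[0,\tau]$;
\item[2.] $0\le d(\tau)\le\sigma R+\frac12\sigma^2R^2$, that is
$$e^{-\tau}G_0\le\|\nabla f(x(\tau))\|\le e^{\sigma R+\sigma^2R^2/2}\,e^{-\tau}G_0;$$
\item[3.] $x(\tau)$ converges in norm to a point of $X^*$.
\end{enumerate}
A solution on $[0,\infty)$ exists if $\dim\EE<\infty$ or if $\nabla^2f$ is locally Lipschitz continuous.
\end{theorem}

\begin{proof}
Let $g(\tau)=\nabla f(x(\tau))$. By \eqref{dir} we have $\dot g=-g-\sigma G\dot x$. Therefore
$$\dot G=\ip{\nu}{\dot g}=-(1-\theta)G,\qquad
\dot\nu=\frac{\dot g}{G}-\frac{\dot G}{G}\,\nu=-\sigma\dot x-\theta\nu .$$
In other words,
\begin{equation}\label{wdot}
\dot d=\theta,\qquad \sigma\dot w=-\theta\nu .
\end{equation}
Since $\theta>0$ and $d(0)=0$, this proves item 1.

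From \eqref{wdot} and \eqref{mono} we get
\begin{equation}\label{energy}
\frac{\mathrm d}{\mathrm d\tau}\,\frac{\sigma^2}{2}\|w-x^*\|^2
=-\theta\bigl(1+\sigma\ip{\nu}{x-x^*}\bigr)\le-\dot d .
\end{equation}
At all times $\sigma\|w-x^*\|\ge\sigma\ip{\nu}{w-x^*}\ge1$, while $\sigma\|w(0)-x^*\|\le1+\sigma R$. Integrating \eqref{energy} we obtain $2d(\tau)\le(1+\sigma R)^2-1$, which is item 2.

Thus $w$ has finite length and converges in norm, and $G(\tau)\to0$. Item 3 follows from Lemma \ref{Lstrong}, applied along any sequence $\tau_k\to\infty$.

Finally, local solutions exist by the theorems of Peano and Picard. On a finite interval $[0,T)$ we have $\|\dot x\|\le1/\sigma$ and $G\ge e^{-T}G_0$. So $x(\tau)$ has a limit outside $X^*$ as $\tau\to T$, and the solution can be continued.
\end{proof}

Formula \eqref{wdot} has a geometric meaning. The point $w$ lies on the boundary of the $1/\sigma$-neighborhood of the sublevel set $\{f\le f(x)\}$, and it moves along the inner normal. So the regularized Newton's flow is steepest descent through the thickened sublevel sets. All these sets contain a ball of radius $1/\sigma$, and a common ball forces finite length, as in the classical result on gradient flows whose optimal set has interior points \cite{Br}.

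The following example shows that neither coefficient in item 2 can be reduced. Quadratic functions with a geometric spectrum were used in \cite{GBR} to bound the length of gradient trajectories from below.

\begin{example}\label{Equad}
On $\RR^n$ consider
\begin{equation}\label{quad}
f(x)=\frac12\sum_{i=0}^{n-1}a_i\,(x^{(i)})^2,\quad a_i=2^{-i},\qquad
x_0=(\delta,\dots,\delta),\quad\delta=\frac{R}{\sqrt n}.
\end{equation}
For $n=1$ the vector $\nu$ is constant, so $d(\infty)=\sigma R$.

For any $n$ the coordinates stay in $[0,\delta]$, so $a_i(x^{(i)})^2\le\min\{a_i\delta^2,G^2/a_i\}$. We use the first bound when $a_i\le G/\delta$ and the second otherwise. Summing two geometric series gives $\ip{\nabla f(x)}{x}\le4G\delta$, that is $\ip{\nu}{x}\le4\delta$. Also $\sigma^2\|w(0)\|^2\ge1+\sigma^2R^2$ and $\sigma\|w(\tau)\|\to1$. The equality in \eqref{energy} now yields
$$d(\infty)\ge\frac{\sigma^2R^2}{2(1+4\sigma R/\sqrt n)},$$
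which tends to $\sigma^2R^2/2$ as $n\to\infty$.
\end{example}

\begin{example}
No smaller power of the gradient norm has bounded delay. Replace $\sigma G$ in \eqref{dir} by $\sigma G^p$ with $0\le p<1$. Take $f(x)=x^q/q$ on $\RR$, where $q$ is even and $(1-p)(q-1)\ge2$, and let $x_0=1$. Then $|\dot x|\le G^{1-p}/\sigma\le x^2/\sigma$. Hence $x(\tau)\ge(1+\tau/\sigma)^{-1}$ and $d(\tau)\to\infty$.
\end{example}

\section{Damped Regularized Newton's Method}

On a quadratic function a damped Newton's step of length $t$ multiplies the gradient by $1-t$. So the discrete counterpart of $e^{-\tau}$ is $\prod_j(1-t_j)$. The following version of the DRNM stays within a constant factor of this product. It uses neither function values nor any constant of $f$.

Set $x:=x_0$, $t:=1/2$, $S:=0$.
\begin{enumerate}
\item[1.] Find $r=r(x)$ from \eqref{dir}.
\item[2.] Halve $t$ as many times as needed, possibly none, to satisfy
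\begin{equation}\label{test}
\|\nabla f(x+tr)-\nabla f(x)-t\nabla^2f(x)r\|\le\frac{t\,\sigma\lambda_r^2(x)}{5\sqrt{1+S}} .
\end{equation}
\item[3.] Set $S:=S+t\theta(x)$, then $x:=x+tr$, and go to 1.
\end{enumerate}
The left side of \eqref{test} is $o(t)$, so step 2 is finite. The accepted step lengths satisfy $1/2\ge t_0\ge t_1\ge\cdots$, and $S_k=\sum_{j<k}t_j\theta_j$.

\begin{theorem}\label{Tdamp}
For all $k\ge0$ the DRNM satisfies $S_k\le5(1+\sigma R)^2$ and
\begin{equation}\label{ddelay}
\prod_{j<k}(1-t_j)\le\frac{\|\nabla f(x_k)\|}{\|\nabla f(x_0)\|}
\le e^{8(1+\sigma R)^2}\prod_{j<k}(1-t_j).
\end{equation}
If $\nabla^2f$ is uniformly continuous on bounded sets, which always holds in $\RR^n$, then $\sum t_k=\infty$ and $x_k$ converges in norm to a point of $X^*$.
\end{theorem}

\begin{proof}
After the change of variable $\tilde x=\sigma x$ we may assume $\sigma=1$. By \eqref{dir} and \eqref{test},
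\begin{equation}\label{rec}
\frac{\nabla f(x_{k+1})}{G_k}=(1-t_k)\nu_k-(x_{k+1}-x_k)+e_k,\qquad
\|e_k\|\le\frac{t_k\theta_k}{5\sqrt{1+S_k}} .
\end{equation}
Define $\beta_k$ by
\begin{equation}\label{beta}
G_{k+1}/G_k=1-t_k+\beta_k ,
\end{equation}
and let $B_k=\sum_{j<k}\beta_j$. The inner product of \eqref{rec} with $\nu_k$ gives
$$\beta_k\ge t_k\theta_k-\|e_k\|\ge\tfrac45t_k\theta_k>0 .$$
In particular $G_{k+1}>0$, so all iterates are defined, and $S_k\le\frac54B_k$. Since $1+S_j\ge S_{j+1}$, we have
\begin{equation}\label{errs}
\sum_{j<k}\|e_j\|\le\frac15\sum_{j<k}\frac{S_{j+1}-S_j}{\sqrt{S_{j+1}}}
\le\frac25\sqrt{S_k}\le\frac12\sqrt{B_k}.
\end{equation}

The role of $w$ is played by the points
$$z_k=x_k+(1-t_k)\nu_k,\qquad z_k'=x_{k+1}+(1-t_k)\nu_{k+1}.$$
By \eqref{rec} and \eqref{beta},
\begin{equation}\label{zrec}
z_k+e_k=z_k'+\beta_k\nu_{k+1},\qquad z_{k+1}=z_k'+(t_k-t_{k+1})\nu_{k+1}.
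\end{equation}
By \eqref{mono} we have $\ip{\nu_{k+1}}{z_k'-x^*}\ge1-t_k\ge1/2$. Therefore
$$\|z_k'-x^*\|^2+\beta_k\le\|z_k+e_k-x^*\|^2 .$$
Let $Q_k=(\|z_k-x^*\|^2+B_k)^{1/2}$. The last bound and the triangle inequality give
\begin{align*}
Q_{k+1}&\le(\|z_k'-x^*\|^2+B_{k+1})^{1/2}+t_k-t_{k+1}\\
&\le Q_k+\|e_k\|+t_k-t_{k+1}.
\end{align*}
We sum these inequalities and use $Q_0\le R+1-t_0$ and \eqref{errs}. This gives $Q_k\le R+1+\frac12Q_k$, that is
\begin{equation}\label{Q}
\|z_k-x^*\|^2+B_k\le4(1+R)^2 .
\end{equation}
The bound on $S_k$ follows. So does \eqref{ddelay}, because
$$1-t_k\le G_{k+1}/G_k\le(1-t_k)e^{2\beta_k}.$$

By \eqref{mono} we have $\|x_k-x^*\|\le\|z_k-x^*\|$, and by \eqref{basic} we have $\|r_k\|\le1$. So all iterates and trial points lie in one ball. Let $\nabla^2f$ be uniformly continuous on this ball. Then its norm is bounded there by some $L$, and the left side of \eqref{test} is $o(t)$ uniformly in $k$.

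Suppose that $\sum t_k<\infty$. Then $\inf G_k>0$ by \eqref{ddelay}. Hence $\lambda_r^2(x_k)\ge G_k\|r_k\|^2\ge G_k^3/(L+G_k)^2$ is bounded away from zero. Since $S_k$ is bounded, \eqref{test} holds for all $t$ below a positive threshold that does not depend on $k$. Then $\inf t_k>0$, a contradiction.

So $\sum t_k=\infty$, and $G_k\to0$ by \eqref{ddelay}. By \eqref{zrec}, \eqref{errs} and \eqref{Q},
$$\sum_k\|z_{k+1}-z_k\|\le\sum_k\bigl(\|e_k\|+\beta_k+t_k-t_{k+1}\bigr)<\infty .$$
Thus $z_k$ converges in norm, and Lemma \ref{Lstrong} completes the proof.
\end{proof}

To count steps we need a lower bound on the step length. This requires an assumption on how fast the Hessian changes.

\section{The RNM Step for Quasi-Self-Concordant Functions}

We call $f$ quasi-self-concordant with constant $M>0$, or $M$-QSC, if
\begin{equation}\label{qsc}
\nabla^2f(y)\preceq e^{M\|y-x\|}\nabla^2f(x)\qquad\text{for all }x,y\in\EE .
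\end{equation}
For $f\in C^3$ this is equivalent to the usual condition $|D^3f(x)[u,u,v]|\le M\|u\|_x^2\|v\|$ (see \cite{Bach,D}).

Every convex quadratic function is $M$-QSC for all $M$. An $m$-strongly convex function with an $L_2$-Lipschitz Hessian is $(L_2/m)$-QSC. The function $\sqrt{1+x^2}$, used in \cite{P17} to show divergence of Newton's method, is $\frac32$-QSC.

Let
$$\mathcal B(x;v)=f(x+v)-f(x)-\ip{\nabla f(x)}{v}=\int_0^1(1-\alpha)\|v\|_{x+\alpha v}^2\,d\alpha .$$
From \eqref{qsc} we get the known bound
\begin{equation}\label{upper}
\mathcal B(x;v)\le\varphi(M\|v\|)\|v\|_x^2,\qquad
\varphi(s)=\frac{e^s-1-s}{s^2}=\sum_{j\ge0}\frac{s^j}{(j+2)!},
\end{equation}
and also $\mathcal B(y;v)\le e^{M\|y-x\|}\mathcal B(x;v)$. Hence the gradient of $\mathcal B(\cdot\,;v)$ at $x$ has norm at most $M\mathcal B(x;v)$, that is
\begin{equation}\label{graderr}
\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|\le M\,\mathcal B(x;v).
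\end{equation}

This already gives a linear rate for the DRNM with any $\sigma$, in particular with $\sigma=1$ and unknown $M$.

\begin{corollary}\label{Cdamp}
If $f$ is $M$-QSC, then the DRNM satisfies
$$\|\nabla f(x_k)\|\le e^{8(1+\sigma R)^2-t_*k}\,\|\nabla f(x_0)\|,\qquad
t_*=\min\Bigl\{\frac12,\ \frac{\sigma}{26M(1+\sigma R)}\Bigr\}.$$
\end{corollary}

\begin{proof}
Let $t\le\sigma/(13M(1+\sigma R))$. Then $M\|tr\|\le1$, and $\varphi(1)<1$. By \eqref{upper} and \eqref{graderr} the left side of \eqref{test} is at most $Mt^2\lambda_r^2$. By Theorem \ref{Tdamp} we have $5\sqrt{1+S_k}\le13(1+\sigma R)$, so \eqref{test} holds. Hence $t_k\ge t_*$, and \eqref{ddelay} gives the claim.
\end{proof}

For $\sigma\ge M$ no damping is needed. To analyze the full step we show that the linearized gradient $\nabla f(x)+\nabla^2f(x)r$ is the slope of a global affine minorant of $f$.

\begin{lemma}\label{Lminor}
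Let $f$ be $M$-QSC, let $x,r\in\EE$, and let $0<s=M\|r\|\le1$. Then for all $v\in\EE$
$$\mathcal B(x;v)\ge\ip{\nabla^2f(x)r}{v}-\omega(s)\|r\|_x^2,$$
where $\omega(1)=1$ and
$$\omega(s)=\frac{s+(1-s)\ln(1-s)}{s^2}=\sum_{j\ge0}\frac{s^j}{(j+1)(j+2)} .$$
\end{lemma}

\begin{proof}
Let $h(v)=\mathcal B(x;v)\ge0$, so that $\nabla h(v)=\nabla f(x+v)-\nabla f(x)$. By \eqref{graderr}, for every $u\in\EE$,
$$\ip{\nabla h(u)}{r}+s\,h(u)\ge\ip{\nabla^2f(x)r}{u}.$$
Taking $u=v-\alpha r$ we obtain
$$-\frac{d}{d\alpha}\bigl[e^{-s\alpha}h(v-\alpha r)\bigr]
\ge e^{-s\alpha}\bigl(\ip{\nabla^2f(x)r}{v}-\alpha\|r\|_x^2\bigr).$$
Since $h\ge0$, integration over $[0,T]$ gives
$$h(v)\ge\ip{\nabla^2f(x)r}{v}\int_0^Te^{-s\alpha}d\alpha-\|r\|_x^2\int_0^T\alpha e^{-s\alpha}d\alpha .$$
Choose $T$ with $e^{-sT}=1-s$, or let $T\to\infty$ if $s=1$. The two integrals then equal $1$ and $\omega(s)$.
\end{proof}

\begin{theorem}\label{Tprox}
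Let $f$ be $M$-QSC with $M\le\sigma$. Let $\nabla f(x)\ne0$, $r=r(x)$ and $\hat x=x+r$. Then for every $y\in\EE$
\begin{equation}\label{prox}
\frac{2}{\sigma G}\bigl(f(\hat x)-f(y)\bigr)+\frac13\|r\|^2\le\|x-y\|^2-\|\hat x-y\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{gradstep}
\|\nabla f(\hat x)\|\le\tfrac32\,\sigma\|r\|\,G .
\end{equation}
\end{theorem}

\begin{proof}
An $M$-QSC function is $\sigma$-QSC, so we may take $M=\sigma$. By \eqref{basic} we have $s=\sigma\|r\|\in(0,1]$. Lemma \ref{Lminor} with $v=y-x$, the bound \eqref{upper} and the system \eqref{dir} give
\begin{align*}
f(y)&\ge f(x)-\sigma G\ip{r}{y-x}-\omega(s)\|r\|_x^2,\\
f(\hat x)&\le f(x)-\sigma G\|r\|^2+(\varphi(s)-1)\|r\|_x^2 .
\end{align*}
Subtracting, we get
\begin{equation}\label{epssub}
f(y)-f(\hat x)\ge\sigma G\ip{r}{\hat x-y}-\bigl(\varphi(s)+\omega(s)-1\bigr)\|r\|_x^2 .
\end{equation}
The power series of $\varphi+\omega-1$ has no constant term, and its coefficients lie in $[0,1/3]$. Hence $(1-s)(\varphi(s)+\omega(s)-1)\le s/3$. By \eqref{basic} the term subtracted in \eqref{epssub} is at most $\frac13sG\|r\|=\frac13\sigma G\|r\|^2$. Now \eqref{prox} follows from the identity
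$$2\ip{r}{\hat x-y}=\|\hat x-y\|^2+\|r\|^2-\|x-y\|^2 .$$

In the same way $(1-s)\varphi(s)\le1/2$. So \eqref{dir}, \eqref{graderr}, \eqref{upper} and \eqref{basic} give
$$\|\nabla f(\hat x)\|\le\sigma G\|r\|+\sigma\varphi(s)\|r\|_x^2\le sG\bigl(1+(1-s)\varphi(s)\bigr)\le\tfrac32sG,$$
which is \eqref{gradstep}.
\end{proof}

The exact minimizer of Polyak's regularized function $f(\cdot)+\frac{\sigma G}{2}\|\cdot-x\|^2$ satisfies \eqref{prox} with $1$ in place of $1/3$. Thus a single Newton's step on that function loses only a constant. In the terms of Solodov and Svaiter \cite{SS}, \eqref{epssub} says that the RNM step is an inexact proximal step which needs no extragradient correction. In particular, the distance to each minimizer never increases.

\section{Complexity of the RNM}

We now consider the undamped RNM
\begin{equation}\label{rnm}
x_{k+1}=x_k-\bigl(\nabla^2f(x_k)+\sigma\|\nabla f(x_k)\|I\bigr)^{-1}\nabla f(x_k),
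\end{equation}
with $x_{k+1}=x_k$ if $x_k\in X^*$.

\begin{theorem}\label{Trate}
Let $f$ be $M$-QSC with $M\le\sigma$. Then for any starting point and all $k\ge1$
\begin{equation}\label{rate}
f(x_k)-f^*\le G_0R\,\Bigl(1+\frac{k}{7\sigma^2R^2}\Bigr)^{-k/2},\qquad
G_k\le G_0\Bigl(\frac{7\sigma^2R^2}{k}\Bigr)^{k/2}.
\end{equation}
\end{theorem}

The passage from the sum of squared steps to the gradient bound follows the analysis of the Dual Newton Method in \cite{D}. That method solves each proximal subproblem by an inner loop, which Theorem \ref{Tprox} makes unnecessary.

\begin{proof}
Let $F_j=f(x_j)-f(x^*)$. We may assume $F_k>0$. For $j<k$, inequality \eqref{prox} with $y=x=x_j$ gives
\begin{equation}\label{descent}
F_j-F_{j+1}\ge\tfrac23\,\sigma G_j\|r_j\|^2 ,
\end{equation}
so $F_0>\dots>F_k>0$. With $y=x^*$ it gives
\begin{equation}\label{Delta}
\Delta_j:=\|x_j-x^*\|^2-\|x_{j+1}-x^*\|^2\ge\frac{2F_{j+1}}{\sigma G_j}+\frac13\|r_j\|^2 .
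\end{equation}
Hence $\sum_{j<k}\Delta_j\le R^2$ and $\|x_k-x^*\|\le R$.

Put $c_j=\|r_j\|^2/(3\Delta_j)\in(0,1)$. Then \eqref{descent} and \eqref{Delta} read
$$F_j-F_{j+1}\ge2c_j\,\sigma G_j\Delta_j,\qquad F_{j+1}\le\tfrac12(1-c_j)\,\sigma G_j\Delta_j .$$
So $F_j/F_{j+1}\ge1+4c_j/(1-c_j)\ge1/(1-c_j)$. Together with \eqref{gradstep} this gives
\begin{equation}\label{two}
\frac{F_{j+1}}{F_j}\le1-c_j,\qquad
\Bigl(\frac{G_{j+1}}{G_j}\Bigr)^2\le\frac{27}{4}\sigma^2c_j\Delta_j\le7\sigma^2c_j\Delta_j .
\end{equation}
A large $c_j$ reduces the function value, and a small $c_j$ reduces the gradient.

Let $\bar c$ be the arithmetic mean of $c_0,\dots,c_{k-1}$. We multiply the inequalities \eqref{two} over $j<k$ and bound each geometric mean by the arithmetic mean:
$$\Bigl(\frac{F_k}{F_0}\Bigr)^{1/k}\le1-\bar c,\qquad
\Bigl(\frac{G_k}{G_0}\Bigr)^{2/k}\le\frac{7\sigma^2R^2}{k}\,\bar c .$$
Since $\bar c<1$, the second bound in \eqref{rate} follows.

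By convexity $F_0\le G_0R$ and $F_k\le G_kR$. So $\xi=(F_k/(G_0R))^{1/k}$ satisfies
$$\xi^2\le\xi\le1-\bar c,\qquad \frac{k}{7\sigma^2R^2}\,\xi^2\le\bar c .$$
Adding these inequalities we obtain the first bound in \eqref{rate}.
\end{proof}

The proof of the first bound does not use optimality of $x^*$. The bound therefore holds with $f^*$ replaced by $f(y)$ and $R$ by $\|x_0-y\|$, for any $y\ne x_0$, even if $f$ has no minimizer.

Let $N=N(\sigma R,\eps)$ be the smallest $k$ for which \eqref{rnm} guarantees
$$f(x_k)-f^*\le\eps\,G_0R$$
in every dimension, for every $\sigma$-QSC function and every starting point at distance $R$ from $X^*$.

\begin{theorem}\label{Texact}
Let $\ell=\ln\eps^{-1}\ge6$ and $b=\sqrt{\ell}/(\sigma R)$. Then
\begin{equation}\label{exact}
\frac{\ell-\frac12\ln\ell-4}{\ln(1+5b)}\le N\le\Bigl\lceil\frac{4\ell}{\ln(1+b)}\Bigr\rceil .
\end{equation}
Hence $N$ equals $1+\ell/\ln(1+b)$ up to absolute constant factors. For fixed $\sigma R$ and $\eps\to0$,
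\begin{equation}\label{asym}
N=(2+o(1))\,\frac{\ln\eps^{-1}}{\ln\ln\eps^{-1}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $k\ge4\ell/\ln(1+b)$. Since $\ln(1+b)\le b$, we have $k/(7\sigma^2R^2)\ge b/2$. Since $1+b/2\ge\sqrt{1+b}$, we get
$$\frac k2\ln\Bigl(1+\frac{k}{7\sigma^2R^2}\Bigr)\ge\frac k4\ln(1+b)\ge\ell .$$
So the upper bound follows from \eqref{rate}.

For the lower bound we apply the RNM to the quadratic function \eqref{quad}. Step $j$ divides the $i$-th coordinate by $1+a_i/(\sigma G_j)$. Therefore
$$x_k^{(i)}\ge\delta e^{-a_i\Lambda_k},\qquad\text{where}\quad
\Lambda_k=1+\sum_{j<k}\frac1{\sigma G_j}.$$
If $\Lambda_k\le2^{n-1}$, then $u=a_i\Lambda_k$ lies in $[1/2,1]$ for some $i$. This coordinate alone gives
\begin{equation}\label{low}
G_k\ge\frac{\delta\,ue^{-u}}{\Lambda_k}\ge\frac{\delta}{4\Lambda_k},\qquad
f(x_k)\ge\frac{\delta^2ue^{-2u}}{2\Lambda_k}\ge\frac{\delta^2}{15\Lambda_k}.
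\end{equation}
The first bound implies $\Lambda_{k+1}\le(1+4/(\sigma\delta))\Lambda_k$. By induction, $\Lambda_k\le2^{n-1}$ for all
\begin{equation}\label{krange}
k\le\frac{(n-1)\ln2}{\ln\bigl(1+4\sqrt n/(\sigma R)\bigr)} .
\end{equation}
We have $f^*=0$ and $G_0R\le2\delta^2\sqrt{n/3}$. So for these $k$ the second bound in \eqref{low} gives
$$f(x_k)-f^*\ge\frac{G_0R}{9\sqrt n\,2^n}.$$

Let $n\ge1$ be the largest integer with $9\sqrt n\,2^n<e^{\ell}$. Then $N$ exceeds the right side of \eqref{krange}. We have $n+1\le\ell/\ln2$, so $4\sqrt n\le5\sqrt\ell$. By maximality of $n$,
$$(n-1)\ln2\ge\ell-\ln36-\tfrac12\ln(n+1)\ge\ell-\tfrac12\ln\ell-4 .$$
This proves \eqref{exact}.

The statement about the order of $N$ follows from $N\ge1$, $\ln(1+5b)\le5\ln(1+b)$ and $\ell-\frac12\ln\ell-4\ge\ell/6$.

For fixed $\sigma R$ the lower bound in \eqref{exact} is asymptotic to $2\ell/\ln\ell$. For $\eta>0$ and $k=\lceil(2+\eta)\ell/\ln\ell\rceil$, the quantity $\frac k2\ln(1+k/(7\sigma^2R^2))$ is asymptotic to $(1+\eta/2)\ell$. So $N\le k$ for large $\ell$ by \eqref{rate}, which proves \eqref{asym}.
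\end{proof}

\section{Concluding Remarks}

For a fixed function with a nondegenerate minimizer and a locally Lipschitz Hessian, the RNM converges quadratically near the minimizer \cite{P09,P17}. The size of that neighborhood depends on the conditioning of the Hessian. Theorem \ref{Texact} gives the rate that holds uniformly over all conditionings and dimensions, and this rate is still superlinear.

The lower bound in \eqref{exact} concerns the method \eqref{rnm} only. The accelerated schemes of \cite{CJJ,D} need $(MR)^{2/3}$ steps up to logarithmic factors, and they are faster when $MR$ is large and the accuracy is moderate. Their stated bounds contain at least a full factor $\ln\eps^{-1}$, so \eqref{asym} is smaller at high accuracy.

Theorem \ref{Tdamp} concerns the rule \eqref{test} and makes no claim about the step length rule of \cite{P17}. Our rule keeps $t\le1/2$ and so gives up superlinear convergence. The proof needs this restriction, because the offset $(1-t_k)\nu_k$ is what forces the sequence $z_k$ to have finite length.

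Finally, Theorems \ref{Tflow} and \ref{Tdamp} do not use the symmetry of the Hessian. They hold for an equation $A(x)=0$ with a monotone $C^1$ operator $A:\EE\to\EE$ that has a zero, with $A$ and $A'$ in place of $\nabla f$ and $\nabla^2f$. The only change is in Lemma \ref{Lstrong}, where the weak cluster points are zeros of $A$ by Minty's lemma.

\end{document}
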